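# NEARLY OPTIMAL GLOBAL COMPLEXITY OF A STABILIZED SQP METHOD FOR DEGENERATE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming (SQP) sees the curvature of the constraints only through one weighted sum, the Hessian of the Lagrangian. We determine, up to logarithmic factors, how much this matrix helps on large convex programs. Suppose that there are $m$ constraints of bounded curvature, that second derivatives are Lipschitz continuous, and that bounds on these constants, on a solution, and on a multiplier are known. Then an accelerated SQP method with entropy stabilization reaches accuracy $\epsilon$ from any starting point in $O(\epsilon^{-1/3})$ evaluations, up to factors logarithmic in $m$ and $1/\epsilon$. With first derivatives alone, order $\epsilon^{-1/2}$ is necessary. We assume no rank condition, strict complementarity, or second-order sufficiency. Conversely, every deterministic method that uses the same information needs order $\epsilon^{-1/3}$ evaluations once the numbers of variables and constraints exceed fixed powers of $1/\epsilon$. Both bounds extend to convex semidefinite constraints.

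**AMS(MOS) subject classifications.** 90C55, 90C25, 90C60

## 1. Introduction.

We study the number of evaluations that SQP methods need to solve the convex program

$$\min \phi(z)\qquad\text{subject to } g(z)\le 0,\quad z\in X, \tag{1}$$

where $\phi:\mathbb R^n\to\mathbb R$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are smooth and convex. The closed convex set $X$ is kept in the subproblems. It may be $\mathbb R^n$, or it may carry bounds and linear equations. Our concern is with problems that have many constraints, whose gradients may be dependent or nearly so.

Write $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$ for the Lagrangian. The SQP step from $(z,\lambda)$ solves

$$\min_{z+\Delta z\in X}\ \max_{\lambda^+\ge0}\ \Delta z^TD\phi(z)+\tfrac12\Delta z^T\mathcal L_{zz}(z,\lambda)\Delta z+(\lambda^+)^T\big(g(z)+Dg(z)\Delta z\big). \tag{2}$$

By a *call* we mean one evaluation of

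$$\phi(z),\quad D\phi(z),\quad g(z),\quad Dg(z),\quad \mathcal L_{zz}(z,\lambda) \tag{3}$$

at a pair $(z,\lambda)\in X\times\mathbb R^m$ chosen by the method. Newton-based interior-point and augmented Lagrangian methods use the same data. A call combines the $m$ constraint Hessians into one matrix, and on a degenerate problem there may be no good choice of weights.

**Example:** Consider

$$\min t\qquad\text{subject to } \tfrac12x_i^2-t\le0,\quad i=1,\dots,m.$$

Eliminating $t$ leaves $\frac12\|x\|_\infty^2$, which has curvature one along every axis. The optimal multipliers fill the unit simplex, and each has a component no larger than $1/m$. Every optimal Lagrangian therefore understates some curvature by a factor of at least $m$. Now replace the maximum by

$$\mu\log\Big(\frac1m\sum_{i=1}^m\exp\big(x_i^2/(2\mu)\big)\Big),$$

which changes it by at most $\mu\log m$. For $\|x\|^2\le\mu$, this function lies between $\|x\|^2/(2m)$ and $\|x\|^2/m$. On that ball, one Lagrangian describes it within a factor of two.

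Wright [23] showed that nonunique multipliers can spoil the quadratic decrease of an SQP step, and he restored it by subtracting $\frac12\mu\|\lambda^+-\lambda\|^2$ from the objective in (2). Hager [13] and Fernández and Solodov [10] weakened the assumptions, eventually to second-order sufficiency alone. Extensions cover Hilbert spaces [22] and piecewise linear-quadratic composite problems [14]. These results are local. Their neighborhoods depend on quantities, such as the smallest nonzero singular value of the active Jacobian, that can be arbitrarily small. They leave open whether $\mathcal L_{zz}$ improves the worst-case cost of solving a degenerate problem.

The benchmark is the first-order bound. When the gradients are Lipschitz continuous, accelerated methods that linearize the constraints need $O(\epsilon^{-1/2})$ evaluations, independently of $m$; see Nesterov [20, Section 2.3] and Zhang and Lan [24]. This is optimal for first derivatives [19]. Without constraints, the Hessian lowers the exponent to $2/7$ [18, 15, 1].

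With constraints, the second-order methods of Doikov and Nesterov [9] use every constraint Hessian separately. The usual interior-point bounds need self-concordance and grow like $\sqrt m$. General saddle-point methods do work with the data (3), and they attain exponents such as $2/3$ [17] and $4/7$ [7]. Their analysis uses Euclidean norms, in which the smoothness constant of $\mathcal L$ can grow like $\sqrt m$, and in that setting there is a lower bound with exponent $2/5$ [8]. We know of no earlier bound for the data (3) that improves on the exponent $1/2$ and depends only logarithmically on $m$.

We show that the right exponent is $1/3$. Scale $g$ so that some optimal multiplier has $\ell_1$ norm at most $1/2$, and define

$$\Lambda=\{\lambda\ge0 \mid \|\lambda\|_1\le1\},\qquad \mathcal E(\lambda)=\sum_{i=0}^m\lambda_i\log\lambda_i,\qquad \lambda_0=1-\|\lambda\|_1 .$$

Following Wright, we make the inner problem in (2) strongly concave, but we use the entropy $\mathcal E$ to do so. Our subproblem is

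$$\begin{aligned}\min_{z+\Delta z\in\Omega}\ \max_{\lambda^+\in\Lambda}\ &\Delta z^TD\phi(z)+\tfrac12\Delta z^T\mathcal L_{zz}(z,\lambda)\Delta z+\frac{\|z+\Delta z-y\|^2}{2\gamma}\\ &+(\lambda^+)^T\big(g(z)+Dg(z)\Delta z\big)-\mu\,\mathcal E(\lambda^+),\end{aligned} \tag{4}$$

where $\Omega$ is the intersection of $X$ with a ball and $y$ is an extrapolated point. The maximum has a closed form, so (4) is an explicit strongly convex problem. It is not a quadratic program, but solving it requires no further calls.

In Section 3 we show that the behavior in the example is general. On balls of radius proportional to $\sqrt\mu$, and for suitable $\gamma$, each step (4) halves the error in a regularized penalty function. This holds whatever the Jacobian is and however far the multipliers move. We also treat evaluation errors there.

In Section 4 we deduce that accuracy $\epsilon$ is reached in $O(N_\epsilon\log(2N_\epsilon))$ calls, where

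$$N_\epsilon=1+\Big(\frac{\rho LR^2(1+\log m)}{\epsilon}\Big)^{1/3}+\Big(\frac{MR^3}{\epsilon}\Big)^{2/7}. \tag{5}$$

Here $L$ bounds the curvature of each constraint, $M$ is a Lipschitz constant for $\mathcal L_{zz}$, $R$ bounds the distance to a solution, and $\rho/2$ bounds the $\ell_1$ norm of a multiplier. The method uses these constants. In Section 5 we show that, for deterministic methods and sufficiently large $m$ and $n$, the bound is sharp up to powers of $\log(2N_\epsilon)$ until it meets the first-order bound. This includes its dependence on $\log m$. Section 6 treats semidefinite constraints.

Several of our tools are borrowed. Entropy smoothing is classical [2, 21]. The outer iteration is Güler's accelerated proximal point method [12], with parameters fixed in advance and inner work amortized in the manner of Kovalev and Gasnikov [15]. Acceleration by minimization over small balls is due to Carmon et al. [4].

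The closest earlier work is that of Carmon, Jambulapati, Jin, and Sidford [6]. They minimize a maximum of $m$ smooth Lipschitz convex functions using balls of essentially our radius. Up to logarithms, they need $\epsilon^{-1/3}$ full evaluations together with $\epsilon^{-2}$ sequential evaluations of sampled components. Our Lemma 3.1 allows logarithmically many Lagrangian Hessians per ball to replace the sampling, with no bound on the gradients. That lemma and the lower bound for the data (3) are the new ingredients.

## 2. Assumptions, Preliminary Results, and Notation.

We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and we set $\ell=1+\log m$. Constants in $O(\cdot)$ are absolute from here on. A starting point $z^0\in X$ and constants $L,\rho,R>0$ and $M\ge0$ are given.

ASSUMPTION 1. *The functions $\phi$ and $g$ are twice continuously differentiable on a neighborhood of $X$. For all $z,w\in X$, all $i$, and all $\lambda\ge0$ with $\|\lambda\|_1\le\rho$,*

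$$D^2\phi(z)\succeq0,\qquad 0\preceq D^2g_i(z)\preceq LI, \tag{6}$$

$$\|\mathcal L_{zz}(z,\lambda)-\mathcal L_{zz}(w,\lambda)\|\le M\|z-w\|. \tag{7}$$

ASSUMPTION 2. *Problem (1) has a solution $z^*$, with value $\phi^*$, such that $\|z^0-z^*\|\le R$. There is a vector $\lambda^*\ge0$ with $\|\lambda^*\|_1\le\rho/2$ and*

$$\mathcal L(z,\lambda^*)\ge\phi^*\qquad\text{for all } z\in X. \tag{8}$$

We call these the *standing assumptions*. Condition (8) says that $\lambda^*$ is a Lagrange multiplier. If some $\hat z\in X$ has $g_i(\hat z)\le-s<0$ for all $i$, a multiplier exists, and (8) gives $\|\lambda^*\|_1\le(\phi(\hat z)-\phi^*)/s$. The $\ell_1$ norm is thus controlled by Slater's condition independently of $m$. We need no bound on $Dg$, $D\phi$, or $D^2\phi$.

Accuracy is measured by the exact penalty function

$$P(z)=\phi(z)+\rho\|g(z)_+\|_\infty . \tag{9}$$

A point $z\in X$ is an *$\epsilon$-solution* if $P(z)-\phi^*\le\epsilon$. By (8), $\phi(z)-\phi^*\ge-\frac\rho2\|g(z)_+\|_\infty$, and hence

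$$\max\Big\{|\phi(z)-\phi^*|,\ \tfrac\rho2\|g(z)_+\|_\infty\Big\}\le P(z)-\phi^*\qquad\text{for all } z\in X. \tag{10}$$

Replacing $g$ by $\rho g$ changes $(\rho,L)$ to $(1,\rho L)$ and leaves $M$ and $P$ unchanged. *We take $\rho=1$ from here through Theorem 4.2.*

For $\mu>0$ and $c\in\mathbb R^m$, let

$$S_\mu(c)=\max_{\lambda\in\Lambda}\big\{\lambda^Tc-\mu\mathcal E(\lambda)\big\}=\mu\log\Big(1+\sum_{i=1}^m\exp(c_i/\mu)\Big). \tag{11}$$

This function is convex and nondecreasing in $c$. Its gradient $\pi_\mu(c)\in\Lambda$ has components

$$\pi_\mu(c)_i=\frac{\exp(c_i/\mu)}{1+\sum_j\exp(c_j/\mu)}. \tag{12}$$

The function $P_\mu(z)=\phi(z)+S_\mu(g(z))$ is convex on $X$. Since $-\ell\le\mathcal E\le0$ on $\Lambda$, we have

$$P\le P_{\mu'}\le P_\mu\le P+\mu\ell\qquad\text{for }0<\mu'\le\mu. \tag{13}$$

We write

$$B(c,c^\circ)=S_\mu(c)-S_\mu(c^\circ)-\pi_\mu(c^\circ)^T(c-c^\circ)\ge0 .$$

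The following lemma compares two multiplier vectors through their action on a small nonnegative vector. It does not require $c$ and $c^\circ$ to be close.

LEMMA 2.1. *Let $0<\theta<1$ and $c,c^\circ,q\in\mathbb R^m$, with $0\le q_i\le\theta^2\mu$ for all $i$. Then $\lambda=\pi_\mu(c)$ and $\lambda^\circ=\pi_\mu(c^\circ)$ satisfy*

$$(1-\theta^2)\lambda^Tq\le S_\mu(c)-S_\mu(c-q)\le\lambda^Tq, \tag{14}$$

$$|(\lambda-\lambda^\circ)^Tq|\le\frac{\theta}{1-\theta}\big(B(c,c^\circ)+(\lambda^\circ)^Tq\big). \tag{15}$$

*Proof.* Let $|s|\le1/\theta$. We use $\log(1+x)\le x$, and $\exp(x)\le1+x+x^2$ for $|x|\le1$, to obtain

$$\begin{aligned}S_\mu(c+sq)-S_\mu(c)&=\mu\log\Big(1+\sum_i\lambda_i\big(\exp(sq_i/\mu)-1\big)\Big)\\&\le(s+s^2\theta^2)\,\lambda^Tq .\end{aligned} \tag{16}$$

The choice $s=-1$ gives the left inequality in (14), and convexity gives the right one. Convexity at $c^\circ$ also yields

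$$S_\mu(c+sq)-S_\mu(c)\ge s(\lambda^\circ)^Tq-B(c,c^\circ).$$

Combining this with (16) for $s=\pm1/\theta$, we find

$$|(\lambda-\lambda^\circ)^Tq|\le\theta\big(B(c,c^\circ)+\lambda^Tq\big).$$

Now substitute $\lambda^Tq\le(\lambda^\circ)^Tq+|(\lambda-\lambda^\circ)^Tq|$ and rearrange. $\square$

## 3. Step Estimates.

Fix $y\in\mathbb R^n$ and positive numbers $\mu,\gamma,r$ with

$$3200Lr^2\le\mu,\qquad Mr\gamma\le\tfrac1{40}. \tag{17}$$

Let $\Omega$ be the intersection of $X$ with a closed ball of radius $r$ centered in $X$. The function

$$\Psi(w)=P_\mu(w)+\frac{\|w-y\|^2}{2\gamma} \tag{18}$$

has a unique minimizer $z^\circ$ on $\Omega$. We denote the error by $G(w)=\Psi(w)-\Psi(z^\circ)$.

At $z\in\Omega$ we choose $\lambda=\pi_\mu(g(z))$. With $d=w-z$, subproblem (4) then amounts to minimizing over $w\in\Omega$ the model

$$\begin{aligned}\hat\Psi_z(w)={}&\phi(z)+d^TD\phi(z)+\tfrac12d^T\mathcal L_{zz}(z,\lambda)d\\&+S_\mu\big(g(z)+Dg(z)d\big)+\frac{\|w-y\|^2}{2\gamma}.\end{aligned} \tag{19}$$

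A *stabilized SQP step with tolerance $\eta\ge0$* moves from $z$ to any $z^+\in\Omega$ with

$$\hat\Psi_z(z^+)\le\min_{w\in\Omega}\hat\Psi_z(w)+\eta. \tag{20}$$

A step costs at most two calls: one to obtain $g(z)$, and hence $\lambda$, and one to obtain $\mathcal L_{zz}(z,\lambda)$.

**3.1. Exact Arithmetic.** The central estimate is that the error of the model is a small fraction of the optimization error.

LEMMA 3.1. *Suppose that Assumption 1 and (17) hold. Then for all $z,w\in\Omega$,*

$$|\Psi(w)-\hat\Psi_z(w)|\le2Lr^2+\tfrac43Mr^3, \tag{21}$$

$$|\Psi(w)-\hat\Psi_z(w)|\le\tfrac15\big(G(z)+G(w)\big). \tag{22}$$

*Proof.* Put $d=w-z$ and $q=g(w)-g(z)-Dg(z)d$. Since $\|d\|\le2r$, we have from (6) and (17) that

$$0\le q_i\le2Lr^2\le\mu/1600 .$$

Lemma 2.1 therefore applies with $\theta=1/40$. Let $\lambda$, $\lambda^w$, and $\lambda^\circ$ be the values of $\pi_\mu(g(\cdot))$ at $z$, $w$, and $z^\circ$, respectively. Taylor's theorem for $\mathcal L(\cdot,\lambda)$ gives

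$$\phi(w)-\phi(z)-d^TD\phi(z)+\lambda^Tq=\tfrac12d^T\mathcal L_{zz}(z,\lambda)d+\xi,\qquad|\xi|\le\tfrac16M\|d\|^3 .$$

It follows that

$$\Psi(w)-\hat\Psi_z(w)=\big[S_\mu(g(w))-S_\mu(g(w)-q)\big]-\lambda^Tq+\xi. \tag{23}$$

By (14), the bracket lies in $[0,2Lr^2]$. So does $\lambda^Tq$, and (21) follows.

For (22), write $B_w=B(g(w),g(z^\circ))$ and $B_z=B(g(z),g(z^\circ))$. By the definition of $B$,

$$P_\mu(w)-P_\mu(z^\circ)=B_w+\mathcal L(w,\lambda^\circ)-\mathcal L(z^\circ,\lambda^\circ).$$

Optimality of $z^\circ$ means that

$$(w-z^\circ)^T\big(\mathcal L_z(z^\circ,\lambda^\circ)+(z^\circ-y)/\gamma\big)\ge0 .$$

On $\Omega$, the matrix $\mathcal L_{zz}(\cdot,\lambda^\circ)$ differs from $H=\mathcal L_{zz}(z,\lambda^\circ)\succeq0$ by at most $2Mr\le1/(2\gamma)$ in norm. These three facts imply

$$G(w)\ge B_w+\tfrac12(w-z^\circ)^TH(w-z^\circ)+\frac{\|w-z^\circ\|^2}{4\gamma}. \tag{24}$$

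The same inequality, with the same $H$, holds with $z$ in place of $w$. Adding the two, and setting $\Gamma=G(z)+G(w)$, we obtain

$$\Gamma\ge B_z+B_w+\tfrac14d^THd+\frac{\|d\|^2}{8\gamma}. \tag{25}$$

By (17), $\frac16M\|d\|^3\le\|d\|^2/(120\gamma)$, so (25) gives $|\xi|\le\Gamma/15$. Next let $Q=(\lambda^\circ)^Tq$. Because $\phi$ is convex,

$$Q\le\mathcal L(w,\lambda^\circ)-\mathcal L(z,\lambda^\circ)-d^T\mathcal L_z(z,\lambda^\circ)\le\tfrac12d^THd+\frac{\|d\|^2}{120\gamma}.$$

Comparison with (25) shows that

$$B_z+B_w+\tfrac12Q\le\Gamma. \tag{26}$$

We now apply (15) at $g(z)$ and at $g(w)$, with $c^\circ=g(z^\circ)$, and use (26):

$$|(\lambda^w-\lambda)^Tq|\le\frac{B_z+B_w+2Q}{39}\le\frac{4\Gamma}{39},\qquad(\lambda^w)^Tq\le Q+\frac{B_w+Q}{39}\le3\Gamma .$$

By (14), the bracket in (23) differs from $(\lambda^w)^Tq$ by at most $(\lambda^w)^Tq/1600$. Hence

$$|\Psi(w)-\hat\Psi_z(w)|\le\Big(\frac4{39}+\frac3{1600}+\frac1{15}\Big)\Gamma\le\frac\Gamma5 .\qquad\square$$

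Consider a step from $z$ to $z^+$. By (20), $\hat\Psi_z(z^+)\le\hat\Psi_z(z^\circ)+\eta$. Applying (22) at $w=z^+$ and $w=z^\circ$ gives

$$G(z^+)\le\eta+\tfrac15\big(G(z)+G(z^+)\big)+\tfrac15G(z),$$

that is,

$$G(z^+)\le\tfrac12G(z)+\tfrac54\eta. \tag{27}$$

This leads to the following result.

THEOREM 3.2. *Suppose that Assumption 1 and (17) hold. From any point of $\Omega$, a sequence of $\nu\ge1$ stabilized SQP steps with tolerance $\eta$ ends at a point $z$ with*

$$G(z)\le2^{1-\nu}\big(4Lr^2+3Mr^3\big)+\tfrac52\eta .$$

*Proof.* For the first step, use (21) in place of (22) to get $G(z^+)\le4Lr^2+3Mr^3+\eta$. For the remaining steps, use (27). $\square$

**3.2. Finite-Precision Arithmetic.** Suppose that each $g_i(z)$, each $Dg_i(z)$, $D\phi(z)$, and the Lagrangian Hessian are evaluated with absolute error at most $\mathbf u$ in norm. The Hessian is then requested at $\tilde\lambda=\pi_\mu(\tilde g)$, where $\tilde g$ is the computed constraint vector.

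The map $\pi_\mu$ is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant $1/\mu$ [21], so $\|\tilde\lambda-\lambda\|_1\le\mathbf u/\mu$. The same amplification occurs in [23], and it is again harmless. By (6) and (17), it changes the quadratic term of (19) on $\Omega$ by at most $2Lr^2\mathbf u/\mu\le\mathbf u$.

The other errors change the linear term by at most $2r\mathbf u$, the quadratic term by at most $2r^2\mathbf u$, and the term involving $S_\mu$ by at most $(1+2r)\mathbf u$. Apart from the irrelevant constant $\phi(z)$, the computed model is thus within $2(1+r)^2\mathbf u$ of (19) throughout $\Omega$. Any point of $\Omega$ that minimizes the computed model to within $\mathbf u$ therefore satisfies (20) with

$$\eta=5(1+r)^2\,\mathbf u. \tag{28}$$

No condition number appears in this estimate.

## 4. Global Convergence.

Choose a number $N\ge1$ of outer iterations and put

$$\epsilon_N=\frac{51200\,LR^2\ell}{N^3}+\frac{1280\,MR^3}{N^{7/2}}. \tag{29}$$

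Let $A_0=0$, and for $k=1,\dots,N$ define

$$A_k=\frac{2R^2}{\epsilon_N}\Big(\frac kN\Big)^4,\quad a_k=A_k-A_{k-1},\quad\gamma_k=\frac{a_k^2}{A_k},\quad r_k=\frac R{k^{3/2}},\quad\mu_k=3200Lr_k^2 .$$

The inner accuracy is governed by

$$\delta=\frac{\epsilon_N}{2^{16}N^2},\qquad\eta=\frac\delta5,\qquad\nu=1+\lceil6\log_2(3N)\rceil. \tag{30}$$

**Algorithm.** Set $v^0=z^0$. For $k=1,\dots,N$, do the following.

a. Set $y^k=(A_{k-1}z^{k-1}+a_kv^{k-1})/A_k$. Let $\Psi_k$ be the function (18) with parameters $\mu_k,\gamma_k,y^k$, and let $w^0$ be the projection of $y^k$ onto $X$.

b. For $j=0,1,\dots$, perform a *sweep*: starting at $w^j$, take $\nu$ stabilized SQP steps with tolerance $\eta$ on $\Omega=\{w\in X\mid\|w-w^j\|\le r_k\}$, and call the result $w^{j+1}$. Stop as soon as $\|w^{j+1}-w^j\|\le r_k/2$.

c. Set $z^k=w^{j+1}$ and $v^k=v^{k-1}+(A_k/a_k)(z^k-y^k)$.

We first check that Section 3 applies. Since $1-(1-1/k)^4\le4/k$, we have

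$$\frac{a_k}{A_k}\le\frac4k,\qquad\gamma_k\le\frac{16A_Nk^2}{N^4}. \tag{31}$$

Together with (29) and $A_N\epsilon_N=2R^2$, these bounds give

$$Mr_k\gamma_k\le\frac{16MRA_N}{N^{7/2}}\le\frac1{40},\qquad\ell\sum_{k=1}^Na_k\mu_k\le\frac{12800A_NLR^2\ell}{N^3}\le\frac{R^2}2. \tag{32}$$

Thus (17) holds at every $k$. Moreover, $4Lr_k^2+3Mr_k^3\le N^{7/2}\epsilon_N/400$ and $2^{\nu-1}\ge729N^6$. Each of the two terms in Theorem 3.2 is therefore at most $\delta/2$, and *every sweep minimizes $\Psi_k$ over its set $\Omega$ to within $\delta$*.

The next lemma counts the sweeps. It is an inexact form of the distance estimate for repeated minimization over balls; compare [11]. We omit the index $k$.

LEMMA 4.1. *Let $\bar z$ minimize $\Psi$ over $X$, and put $\Delta=\|y-\bar z\|$ and $\zeta=\sqrt{2\gamma\delta}$. If $\zeta\le r/4$ and $4\zeta\Delta\le r^2$, then step (b) stops after at most $2+4\Delta^2/r^2$ sweeps. Its final point $z$ satisfies*

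$$\Psi(z)\le\Psi(\bar z)+\delta,\qquad\|z-\bar z\|\le\zeta .$$

*Proof.* Let $z^\circ$ be the exact minimizer for the sweep that starts at $w^j$. Strong convexity gives $\|w^{j+1}-z^\circ\|\le\zeta$. If the stopping test holds, then $\|z^\circ-w^j\|\le3r/4$. The ball constraint is then inactive, so $z^\circ=\bar z$, and both estimates follow.

Put $\Delta_j=\|w^j-\bar z\|$, so that $\Delta_0\le\Delta$. Suppose that $r<\Delta_j\le\Delta$. Then $z^\circ\ne\bar z$ and $\|z^\circ-w^j\|=r$. We also have $(z^\circ-w^j)^T(\bar z-z^\circ)\ge0$, since otherwise a short move from $z^\circ$ toward $\bar z$ would stay in $\Omega$ and decrease $\Psi$. Hence $\|z^\circ-\bar z\|^2\le\Delta_j^2-r^2$, and

$$\Delta_{j+1}\le\Delta_j-\frac{r^2}{2\Delta_j}+\zeta\le\Delta_j-\frac{r^2}{4\Delta}.$$

Unless step (b) has already stopped, we therefore reach $\Delta_j\le r$ after at most $4\Delta^2/r^2$ sweeps. Each later sweep has $z^\circ=\bar z$ and ends within $\zeta$ of it. The second such sweep moves by at most $2\zeta\le r/2$ and passes the test. $\square$

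THEOREM 4.2. *Suppose that the standing assumptions hold with $\rho=1$. Then the algorithm takes at most $261N\nu$ stabilized SQP steps in total, and*

$$P(z^N)-\phi^*\le\epsilon_N .$$

*Proof.* Let $\Phi_0=\frac12\|z^0-z^*\|^2$ and

$$\Phi_k=A_k\big(P_{\mu_k}(z^k)-\phi^*\big)+\tfrac12\|v^k-z^*\|^2 .$$

We prove by induction that iteration $k$ terminates and that

$$\Phi_k+\frac12\sum_{j=1}^k\|v^j-v^{j-1}\|^2\le\frac{R^2}2+\ell\sum_{j=1}^ka_j\mu_j+\frac{kR^2}N. \tag{33}$$

By (32), the right-hand side never exceeds $2R^2$. The case $k=0$ follows from Assumption 2.

Assume (33) for $k-1$, and define $V(z)=v^{k-1}+(A_k/a_k)(z-y^k)$. Since $\gamma_k=a_k^2/A_k$,

$$A_k\big(\Psi_k(z)-\phi^*\big)=A_k\big(P_{\mu_k}(z)-\phi^*\big)+\tfrac12\|V(z)-v^{k-1}\|^2. \tag{34}$$

By (10) and (13), both terms on the right are nonnegative for $z\in X$.

Let $\bar z^k$ minimize $\Psi_k$ over $X$, and put $\bar v^k=V(\bar z^k)$. The point $w=(A_{k-1}z^{k-1}+a_kz^*)/A_k$ lies in $X$ and satisfies $V(w)=z^*$. Strong convexity of $\Psi_k$ gives the first inequality below. The second follows from (34), convexity of $P_{\mu_k}$, and (13):

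$$\begin{aligned}A_k\big(\Psi_k(\bar z^k)-\phi^*\big)+\tfrac12\|\bar v^k-z^*\|^2&\le A_k\big(\Psi_k(w)-\phi^*\big)\\&\le\Phi_{k-1}+a_k\mu_k\ell\ \le\ 2R^2.\end{aligned} \tag{35}$$

In particular, $\|\bar v^k-z^*\|\le2R$ and, by (34), $\|\bar v^k-v^{k-1}\|\le2R$.

Put $\omega=\sqrt{2A_N\delta}=R/(128N)$. By (31), the quantities in Lemma 4.1 satisfy

$$\Delta\le\frac4k\|\bar v^k-v^{k-1}\|\le\frac{8R}k,\qquad\zeta=\frac{a_k}{A_k}\sqrt{2A_k\delta}\le\frac{4\omega}k=\frac R{32kN}. \tag{36}$$

Hence $\zeta\le r_k/4$ and $4\zeta\Delta\le R^2/(k^2N)\le r_k^2$. The lemma shows that iteration $k$ terminates, with

$$A_k\Psi_k(z^k)\le A_k\Psi_k(\bar z^k)+\tfrac12\omega^2,\qquad\|v^k-\bar v^k\|\le\omega .$$

Using (34) at $z^k$ and then (35), we obtain

$$\begin{aligned}\Phi_k+\tfrac12\|v^k-v^{k-1}\|^2&=A_k\big(\Psi_k(z^k)-\phi^*\big)+\tfrac12\|v^k-z^*\|^2\\&\le\Phi_{k-1}+a_k\mu_k\ell+2R\omega+\omega^2 .\end{aligned}$$

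Since $2R\omega+\omega^2\le R^2/N$, the induction is complete. Taking $k=N$ in (33) gives $P(z^N)-\phi^*\le2R^2/A_N=\epsilon_N$.

It remains to count the sweeps. By (33) and the triangle inequality,

$$\Big(\sum_{k=1}^N\|\bar v^k-v^{k-1}\|^2\Big)^{1/2}\le2R+\sqrt N\,\omega\le\Big(2+\frac1{128}\Big)R .$$

By Lemma 4.1 and (36), the total number of sweeps is at most

$$\sum_{k=1}^N\Big(2+\frac{64k}{R^2}\|\bar v^k-v^{k-1}\|^2\Big)\le2N+64N\Big(2+\frac1{128}\Big)^2\le261N .$$

Each sweep consists of $\nu$ steps. $\square$

By (28) and (30), the theorem remains true under the errors of Section 3.2, provided that $25(1+R)^2\mathbf u\le\epsilon_N/(2^{16}N^2)$. This covers errors in the data and in the subproblem solutions. The remaining operations of the algorithm are taken to be exact.

We now return to general $\rho$.

COROLLARY 4.3. *Suppose that the standing assumptions hold, and let $\epsilon>0$. Then an $\epsilon$-solution of (1) can be computed with $O(N_\epsilon\log(2N_\epsilon))$ calls and subproblems, where $N_\epsilon$ is given by (5).*

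*Proof.* Apply Theorem 4.2 to the constraints $\rho g$, with the least $N$ for which both terms in (29) are at most $\epsilon/2$. This $N$ is $O(N_\epsilon)$. $\square$

Under quadratic growth, restarting gives a linear rate. The square root of the condition number, familiar from accelerated first-order methods, is replaced by a cube root.

COROLLARY 4.4. *Suppose that the standing assumptions hold and that $P(z)-\phi^*\ge\frac\sigma2\operatorname{dist}(z,Z^*)^2$ on $X$, where $\sigma>0$ and $Z^*$ is the solution set. Put*

$$K_1=1+(\rho L\ell/\sigma)^{1/3},\qquad K_2=(MR/\sigma)^{2/7}.$$

*Then an $\epsilon$-solution can be computed with a number of calls of order*

$$\big(K_1\log(2+\sigma R^2/\epsilon)+K_2\big)\log\big(2(K_1+K_2)\big).$$

*Proof.* At stage $j=0,1,\dots$, apply Corollary 4.3 from the current point, with distance bound $R_j=2^{-j}R$ and accuracy $\sigma R_j^2/8$. By the growth condition, the result is within $R_{j+1}$ of $Z^*$, so Assumption 2 holds for the next stage. The value of (5) at stage $j$ is $O(K_1+2^{-2j/7}K_2)$, and $O(\log(2+\sigma R^2/\epsilon))$ stages suffice. $\square$

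## 5. A Lower Bound.

We consider all deterministic methods that know $X$ and the constants $L,M,\rho,R$, and that learn about $\phi$ and $g$ only through calls (3). The weights $\lambda$ may have either sign, and computation between calls is unrestricted.

We use the resisting-oracle technique and the quadratic chain of [19, 20]. Chains whose links are distributed over the terms of a maximum, or weighted by dual variables, appear in [5, 8]. The additional difficulty here is that a weighted sum of the Hessians could reveal the whole chain at once. We cancel each undiscovered link from every requested sum by placing small multiples of it in many other constraints. The following lemma keeps these multiples small enough that a slight regularization restores convexity.

LEMMA 5.1. *Let $\kappa>0$ and $c_1,\dots,c_b\in\mathbb R^N$, with $b\ge N(1+1/\kappa)$. Then there are an index $a^*$ and numbers $\beta_1,\dots,\beta_b$ such that*

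$$\sum_a\beta_ac_a=0,\qquad\beta_{a^*}=1,\qquad|\beta_a|\le\kappa\quad\text{for }a\ne a^* .$$

*Proof.* Suppose not. Then each $c_a$ lies outside the compact convex set $\{\sum_{a'\ne a}\beta_{a'}c_{a'}\mid|\beta_{a'}|\le\kappa\}$. Strict separation gives vectors $y_a$ with

$$1=y_a^Tc_a>\kappa\sum_{a'\ne a}|y_a^Tc_{a'}| .$$

The $b\times b$ matrix $[y_a^Tc_{a'}]$ has trace $b$, rank at most $N$, and absolute row sums less than $1+1/\kappa$. It therefore has at most $N$ nonzero eigenvalues, each of modulus less than $1+1/\kappa$. Thus $b<N(1+1/\kappa)$, a contradiction. $\square$

THEOREM 5.2. *Let $1\le T\le N$ be integers, and let $m\ge(3N)^{5T}$, $n\ge3N+2$, $X=\mathbb R^n$, $z^0=0$, and $L,\rho,R>0$. For every deterministic method that makes at most $N$ calls, there is a problem (1) on which its output $\hat z$ satisfies*

$$P(\hat z)-\phi^*\ge\frac{\rho LR^2\,T}{1024\,N^3}.$$

*This problem has a linear objective and convex quadratic constraints. It satisfies Slater's condition and the standing assumptions with $M=0$.*

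*Proof.* Set

$$I=\Big\lceil\frac{N+1}T\Big\rceil,\quad J=IT,\quad\kappa=\frac1{64N^3},\quad b=65N^4,\quad\alpha=\frac R{\sqrt{2J}} .$$

Then $N+1\le J\le2N$ and $b\ge N(1+1/\kappa)$.

*The family of problems.* Write $z=(x,t)\in\mathbb R^{n-1}\times\mathbb R$. We will choose orthonormal vectors $u^1,\dots,u^J\in\mathbb R^{n-1}$ and weight vectors $p^1,\dots,p^J\in[-\kappa,1]^m$. With $\xi_0(x)=\alpha$ and $\xi_j(x)=x^Tu^j$, define

$$h_i(x)=\frac L{16}\Big(\sum_{j=1}^Jp_i^j\big(\xi_{j-1}(x)-\xi_j(x)\big)^2+4\kappa\|x\|^2\Big), \tag{37}$$

$$\phi(x,t)=\tfrac12\rho LRt,\qquad g_i(x,t)=h_i(x)-LRt. \tag{38}$$

We call the $j$th square in (37) *link $j$*. The homogeneous quadratic parts of the links are nonnegative and sum to at most $4\|x\|^2$. The eigenvalues of $D^2h_i$ therefore lie in $[0,L(1+\kappa)/2]$, and Assumption 1 holds with $M=0$.

Since $Ib^T\le(3N)^{5T}\le m$, we can label the leaves of $I$ complete $b$-ary trees of depth $T$ by distinct constraint indices. Unused indices receive weight zero in every $p^j$. Divide the links into $I$ groups of $T$ consecutive links, and assign one group to each tree. Each tree has a marker, initially at its root.

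*Answering the calls.* We may assume that there are exactly $N$ calls, at points $(x^k,t^k)$ with weights $\lambda^k$. Denote the output by $(x^{N+1},t^{N+1})$. For $j\le N$, we fix $u^j$ and $p^j$ after call $j$ is posed and before it is answered. For $j>N$, we fix them in order after the output is announced.

Choose $u^j$ as a unit vector orthogonal to $u^1,\dots,u^{j-1}$ and to every $x^k$ seen so far. These are at most $3N$ conditions in dimension $n-1\ge3N+1$.

To choose $p^j$, consider the $b$ children of the marked node in the tree assigned to link $j$. Let $\mathcal I_a$ be the set of leaves of the subtree rooted at child $a$. Let $c_a\in\mathbb R^N$ have entries $\sum_{i\in\mathcal I_a}\lambda_i^k$ for $k\le\min(j,N)$, and zeros otherwise. Apply Lemma 5.1, and set $p_i^j=\beta_a$ for $i\in\mathcal I_a$ and $p^j_i=0$ for all other indices. Then move the marker to child $a^*$. This construction ensures that

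$$(\lambda^k)^Tp^j=0\qquad\text{for }k\le\min(j,N).$$

Consider call $k$ and a link $j>k$. Both $u^{j-1}$ and $u^j$ are orthogonal to $x^k$, so the link and its gradient vanish at $x^k$. Its contribution to the requested Hessian is a multiple of $(\lambda^k)^Tp^j=0$. The answer to call $k$ thus depends only on links $1,\dots,k$, which are already fixed. All answers agree with the final problem (38).

*The error of the output.* Each marker ends at a leaf $i$. For this leaf, $p_i^j=1$ for every link $j$ of its own tree, and $p_i^j=0$ for all other links. Averaging over these $I$ leaves shows that $h=\max_ih_i$ satisfies

$$h(x)\ge\frac L{16}\Big(\frac1I\sum_{j=1}^J\big(\xi_{j-1}(x)-\xi_j(x)\big)^2+4\kappa\|x\|^2\Big). \tag{39}$$

All links vanish at $\bar x=\alpha\sum_ju^j$, so $h(\bar x)=L\kappa J\alpha^2/4$. By (39), $h$ has a minimizer $x^*$ with $\|x^*\|^2\le J\alpha^2=R^2/2$, and its minimum $h^*$ lies in $[0,L\kappa R^2/8]$.

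The point $z^*=(x^*,h^*/(LR))$ solves (38), with $\|z^*\|\le R$ and $\phi^*=\rho h^*/2$. Slater's condition holds because $t$ can be increased. Stationarity in $t$ gives $\|\lambda^*\|_1=\rho/2$ for every multiplier, so Assumption 2 holds.

Since $J\ge N+1$, the output has $\xi_J(x^{N+1})=0$, while $\xi_0=\alpha$. By the Cauchy-Schwarz inequality, its links sum to at least $\alpha^2/J$. Using (39) and $4\kappa IJ^2\le1/2$, we find

$$h(x^{N+1})-h^*\ge\frac{L\alpha^2}{16IJ}\big(1-4\kappa IJ^2\big)\ge\frac{LR^2T}{64J^3}\ge\frac{LR^2T}{512N^3}.$$

Finally, $P(x,t)=\frac12\rho LRt+\rho(h(x)-LRt)_+\ge\frac12\rho h(x)$ for every $t$, and the result follows. $\square$

Put $K=\rho LR^2/\epsilon$ and suppose that $K>1024$. Taking $T=1$, we see that when $m\ge K^{5/3}$ and $n\ge K^{1/3}$, every deterministic method needs at least $K^{1/3}/11$ calls to guarantee an $\epsilon$-solution.

More generally, for $m\ge(3N)^5$ and $n\ge3N+2$, the largest admissible $T$ gives an error after $N$ calls of at least

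$$\frac{\rho LR^2}{1024N^3}\,\min\Big\{N,\ \frac{\log m}{10\log(3N)}\Big\}. \tag{40}$$

When the second entry is the smaller, (40) matches the first term of (29) up to a factor of order $\log(3N)$. When $m\ge(3N)^{5N}$, Theorem 5.2 gives an error of order $\rho LR^2/N^2$. First-order methods already attain that order for linear objectives [20], so with this many constraints the Lagrangian Hessian gives no worst-case gain.

The last term of (5) is also necessary. Arjevani, Shamir, and Shiff [1] show that, in sufficiently high dimension and for sufficiently small $\epsilon$, deterministic second-order methods need order $(MR^3/\epsilon)^{2/7}$ evaluations to minimize convex functions with $M$-Lipschitz Hessian and a minimizer within distance $R$. Such problems are instances of (1) with $g_i\equiv-1$.

## 6. Semidefinite Constraints.

Now let $g(z)$ be a symmetric $m\times m$ matrix, and consider

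$$\min\phi(z)\qquad\text{subject to } g(z)\preceq0,\quad z\in X. \tag{41}$$

Multipliers are symmetric matrices. We replace $\lambda\ge0$ by $\lambda\succeq0$, $\lambda^Tg$ by $\operatorname{tr}(\lambda g)$, and $\|\lambda\|_1$ by $\operatorname{tr}\lambda$. In (9), $\|g_+\|_\infty$ becomes the positive part of the largest eigenvalue of $g$. The condition on $g$ in (6) becomes

$$0\preceq D^2g(z)[d,d]\preceq L\|d\|^2I\qquad\text{for all } z\in X,\ d\in\mathbb R^n,$$

where $I$ again denotes the identity. In the algorithm we use

$$S_\mu(c)=\mu\log\big(1+\operatorname{tr}\exp(c/\mu)\big),\qquad\pi_\mu(c)=\frac{\exp(c/\mu)}{1+\operatorname{tr}\exp(c/\mu)} .$$

THEOREM 6.1. *With these substitutions, Theorems 3.2, 4.2, and 5.2 and Corollaries 4.3 and 4.4 hold for (41), with the same constants.*

*Proof.* The function $S_\mu$ is (11) applied to the eigenvalues of $c$. It is therefore convex and differentiable with gradient $\pi_\mu$ [16], and (13) holds. Since $\pi_\mu\succeq0$, it is monotone in the semidefinite order, so $P_\mu$ is convex on $X$.

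Let $0\preceq q\preceq\theta^2\mu I$, $|s|\le1/\theta$, and $\lambda=\pi_\mu(c)$. The Golden-Thompson inequality [3, Section IX.3] states that $\operatorname{tr}\exp(U+V)\le\operatorname{tr}(\exp U\exp V)$ for symmetric $U$ and $V$. It gives

$$S_\mu(c+sq)-S_\mu(c)\le\mu\log\Big(1+\operatorname{tr}\big(\lambda(\exp(sq/\mu)-I)\big)\Big).$$

Diagonalizing $q$ shows that $\exp(sq/\mu)-I\preceq(s+s^2\theta^2)q/\mu$. The inequality in (16) therefore holds, and Lemma 2.1 follows from it as before.

In Lemma 3.1, the remainder satisfies $0\preceq q\preceq2Lr^2I$, so $0\le\operatorname{tr}(\lambda q)\le2Lr^2$ for every multiplier that occurs. The rest of Sections 3.1 and 4 uses only Lemma 2.1, (10), (13), convexity, and Taylor estimates for the scalar functions $\mathcal L(\cdot,\lambda)$. None of these changes.

For the lower bound, place the constraints (38) on the diagonal of $g$. A call then depends only on the diagonal of $\lambda$. $\square$

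## 7. Discussion.

Without constraints, second derivatives improve the optimal error after $N$ evaluations from order $N^{-2}$ to order $N^{-7/2}$. We have shown that with a sufficiently large polynomial number of convex constraints, seen through their Lagrangian, the optimal deterministic order is $N^{-3}$, up to logarithms. The loss is caused by summing the Hessians. The problems in Theorem 5.2 are quadratic, so one evaluation of all the individual Hessians would determine them completely.

The improvement over first-order methods rests on (24) and (26). The error in the smoothed penalty function controls both the discrepancy between multipliers and the weighted linearization error of the constraints. These inequalities take the place of the primal-dual error bound in the local theory, and their constants do not depend on the Jacobian. Convexity of the individual constraints is essential to this argument, since Lemma 2.1 requires $q\ge0$.

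The results have several limitations. We count calls and subproblems, not arithmetic operations. The constants have not been optimized, and we make no claim about practical performance. The upper and lower bounds differ by powers of $\log N$. The lower bound does not cover randomized methods or problems with few constraints. Some restriction on $m$ is unavoidable, because $m+1$ calls at one point reveal every Hessian.

## REFERENCES

[1] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming, 178 (2019), pp. 327–360.

[2] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, in Advances in Neural Information Processing Systems 33, 2020.

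[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, in Conference on Learning Theory, 2021.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions*, in ACM-SIAM Symposium on Discrete Algorithms, 2024.

[7] L. Chen, C. Liu, L. Luo, and J. Zhang, *Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity*, in Conference on Learning Theory, 2025.

[8] L. Chen et al., *Solving convex-concave problems with $\tilde O(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity*, preprint, 2026.

[9] N. Doikov and Yu. Nesterov, *High-order optimization methods for fully composite problems*, SIAM Journal on Optimization, 32 (2022), pp. 2402–2427.

[10] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Mathematical Programming, 125 (2010), pp. 47–73.

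[11] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik, *The ball-proximal (="broximal") point method: A new algorithm, convergence theory, and applications*, preprint, 2025.

[12] O. Güler, *New proximal point algorithms for convex minimization*, SIAM Journal on Optimization, 2 (1992), pp. 649–664.

[13] W. W. Hager, *Stabilized sequential quadratic programming*, Computational Optimization and Applications, 12 (1999), pp. 253–273.

[14] N. T. V. Hang and E. Sarabi, *Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems*, arXiv:2610.13741, 2026.

[15] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, in Advances in Neural Information Processing Systems 35, 2022.

[16] A. S. Lewis, *Convex analysis on the Hermitian matrices*, SIAM Journal on Optimization, 6 (1996), pp. 164–177.

[17] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM Journal on Optimization, 22 (2012), pp. 914–935.

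[18] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization, 23 (2013), pp. 1092–1125.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[20] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[21] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Mathematical Programming, 103 (2005), pp. 127–152.

[22] A. Uihlein and W. Wollner, *Stabilized SQP methods in Hilbert spaces*, arXiv:2312.14801.

[23] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Computational Optimization and Applications, 11 (1998), pp. 253–275.

[24] Z. Zhang and G. Lan, *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, preprint, 2022.
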